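# Feasible Power Intervals in Robust Multicast Beamforming for Cognitive Radios: Tight Bounds and Hardness of the One-Dimensional Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the parameterized semidefinite programming (SDP) relaxation that Huang, Li, Ma and Zhang proposed for robust multicast beamforming in cognitive radio networks. It is solved by a one-dimensional search for the least power at which an SDP is feasible. With perfect channel knowledge, the feasible powers form at most one interval. We consider norm-bounded channel errors, $N$ transmit antennas, and a fixed number $L$ of multi-antenna receivers, at least one secondary and one primary. We prove that the largest possible number of intervals is $\Theta(N^{L-1})$. It is exactly $N$ for two receivers, and $\Theta(N^{\lfloor L/2\rfloor})$ when the channel Gram matrices commute. The instances giving these lower bounds have no relaxation gap. When $L$ is part of the input, deciding exact feasibility of the relaxation is NP-hard. For fixed $L$ it takes polynomial time, with an exponent that must grow linearly in $L$ under the Exponential Time Hypothesis.**

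***Index Terms*—Robust multicast beamforming, MIMO cognitive radio, parameterized semidefinite programming, spectrahedral shadows, computational complexity.**

## I. Introduction

A secondary transmitter in a cognitive radio (CR) network must serve its own receivers while limiting the interference at primary users. When channel state information (CSI) is imperfect, both requirements need a safety margin proportional to the norm of the beamformer. The transmit power then enters the constraints as well as the objective.

This paper concerns the set of powers at which the requirements can be met. SDP relaxation was brought to multicast beamforming in [2] and to the CR setting in [3]. Huang, Li, Ma and Zhang [1] reformulated the robust problem exactly and relaxed it to a family of SDPs indexed by the beamformer norm $t$. They proved that this relaxation is at least as strong as the S-lemma relaxation. They also proved it tight for two receivers, and for three receivers with at least three transmit antennas. The least feasible $t$ is sought by sampling or derivative-free search, and the cost of finding it is not analyzed. Later work gives approximation bounds [4] and first-order methods [5] for related robust formulations.

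We determine how complicated this search can be. Call a maximal interval of feasible $t$ a *window*. For a fixed number $L$ of receivers, with both kinds present, the maximum number of windows is $\Theta(N^{L-1})$. In the two cases that [1] identifies as efficiently solvable, it is $N$ and $\Theta(N^2)$. No rank constraint is involved: the single scalar $t$ is the only source of non-convexity. We also show that the relaxation is itself NP-hard when $L$ may grow.

The closest earlier results come from optimization and geometry. One non-convex direction makes quadratic programming NP-hard [6], [7], and a related result for parametric linear programs appears in [8]. Amenta and Ziegler [9] showed that the maximum number of vertices of a planar projection of an $L$-dimensional polytope with $N$ facets is $\Theta(N^{\lfloor L/2\rfloor})$. Our results for commuting channels adapt these ideas to the constraints of [1]. For projections of spectrahedra, Sinn and Sturmfels [10] computed the algebraic degree of the boundary. That degree counts complex intersections and gives no lower bound on real oscillation. Our main step is a real construction that passes the polyhedral exponent $\lfloor L/2\rfloor$ for every $L\ge3$ and reaches $L-1$. To our knowledge, it is new.

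Section II sets up the problem. Section III presents the bounds and the complexity results. Section IV gives examples and discusses their scope, and Section V concludes.

## II. System Model and Problem Formulation

A transmitter with $N$ antennas serves $M$ secondary receivers in the presence of $K$ primary users. Put $L=M+K$. The nominal channel matrices $H_m$ and $G_k$ have $N$ rows and any number of columns. Their errors have norm at most $\epsilon_m\ge0$ and $\epsilon_k'\ge0$. Let $a_m^2$ be the required received power and $b_k^2$ the interference limit, with $a_m,b_k>0$. By [1, (4)], the robust design problem is

$$
\begin{aligned}
\min_{w\in\mathbb C^N}\quad&\|w\|^2\\
\text{s.t.}\quad&\|H_m^Hw\|\ge a_m+\epsilon_m\|w\|,\quad m=1,\dots,M,\\
&\|G_k^Hw\|\le b_k-\epsilon_k'\|w\|,\quad k=1,\dots,K.
\end{aligned}\tag{1}
$$

Write $R_m=H_mH_m^H$ and $S_k=G_kG_k^H$ for the Gram matrices, and $A\bullet B=\operatorname{tr}(AB)$ for Hermitian $A,B$. Let $\mathcal T$ be the set of $t>0$ such that $\epsilon_k't\le b_k$ for all $k$ and some $W\succeq0$ satisfies

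$$
R_m\bullet W\ge(a_m+\epsilon_mt)^2,\quad S_k\bullet W\le(b_k-\epsilon_k't)^2\quad\forall m,k,\qquad \operatorname{tr}W=t^2.\tag{2}
$$

The relaxation [1, (12)–(13)] is the problem of finding $\min\mathcal T$. The *windows* are the connected components of $\mathcal T$. We call an instance *gapless* if every $t\in\mathcal T$ is the norm of a feasible point of (1). Instances with diagonal Gram matrices are gapless, since one can take $w_i=\sqrt{W_{ii}}$.

Let $\mathcal D=\{X\succeq0:\operatorname{tr}X=1\}$. With $v=1/t$ and $X=W/t^2$, system (2) becomes

$$
X\in\mathcal D,\qquad R_m\bullet X\ge(a_mv+\epsilon_m)^2,\quad S_k\bullet X\le(b_kv-\epsilon_k')^2\quad\forall m,k.\tag{3}
$$

If all radii vanish, there is at most one window, by convexity in $W$. The same holds if $M=0$ or $K=0$, by monotonicity in $v$. From now on, $M,K\ge1$. An instance is *$\epsilon$-uniform* if $a_m=b_k=1$ and $\epsilon_m=\epsilon_k'=\epsilon$ for all $m,k$.

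## III. Limits of the One-Dimensional Search

Our main result is the following.

**Theorem 3.1:** Let $M,K\ge1$ and $L=M+K$.

1) Every instance has at most $1+(2N+L)^{L-1}$ windows.
2) For every $\epsilon\in(0,1)$, integer $n\ge1$ and $N\ge(3n+2)(L-1)+1$, some gapless $\epsilon$-uniform instance with $N$-antenna receivers has at least $n^{L-1}/2$ windows.

Hence, for fixed $M$ and $K$, the maximum number of windows is $\Theta(N^{L-1})$.

Part 1) is proved in Appendix A, and part 2) in Sections III-B and III-C. We begin with the smallest case, where the count is exact.

### A. One secondary and one primary receiver

**Proposition 3.2:** For $M=K=1$, the maximum number of windows is $N$. Moreover, for $\epsilon>0$, every $N$-point subset of $(0,1/\epsilon]$ is the set $\mathcal T$ of a gapless $\epsilon$-uniform instance.

*Proof:* See Appendix A for the upper bound. Given distinct $v_1,\dots,v_N\ge\epsilon$, take

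$$
H_1=\operatorname{diag}(v_i+\epsilon),\qquad G_1=\operatorname{diag}(v_i-\epsilon).\tag{4}
$$

Regard the diagonal of $X$ as the law of a random variable $V\in\{v_1,\dots,v_N\}$. For $v\ge\epsilon$, (3) reads $\mathbb E(V+\epsilon)^2\ge(v+\epsilon)^2$ and $\mathbb E(V-\epsilon)^2\le(v-\epsilon)^2$. Subtraction gives $\mathbb EV\ge v$. The second inequality, $\operatorname{Var}V+(\mathbb EV-\epsilon)^2\le(v-\epsilon)^2$, then forces $V=v$ almost surely. Conversely, the point mass at $v_i$ is feasible for $v=v_i$. ■

### B. Writing linear equations as beamforming constraints

Let $B,Q,C_1,\dots,C_{L-2}$ be Hermitian matrices of order $N$. For $\nu\in\mathbb R$, consider the system

$$
X\in\mathcal D,\qquad B\bullet X=\nu,\quad Q\bullet X\le\nu^2,\quad C_j\bullet X=0\quad\forall j.\tag{5}
$$

Rename the $C_j$ as $E_1,\dots,E_{M-1},E_1',\dots,E_{K-1}'$. Put $E_M=-\sum_{m<M}E_m$ and $E_K'=-\sum_{k<K}E_k'$. For $\epsilon\in(0,1)$ and $\kappa>0$, set

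$$
\begin{aligned}
R_m&=(1+\epsilon)^2I+2\kappa(1+\epsilon)B+\kappa^2Q+\kappa E_m,\\
S_k&=(1-\epsilon)^2I+2\kappa(1-\epsilon)B+\kappa^2Q+\kappa E_k'.
\end{aligned}\tag{6}
$$

For small $\kappa$ these matrices are positive definite. Their square roots are then the channels of an $\epsilon$-uniform instance.

**Lemma 3.3:** In this instance, let $v=1+\kappa\nu$, $\Delta_1=B\bullet X-\nu$ and $\Delta_2=\nu^2-Q\bullet X$.

1) If $X$ satisfies (5) and $\Delta_2=0$, then $X$ satisfies (3).
2) If $X$ satisfies (3), then
$$
0\le\Delta_1\le\frac{\kappa\Delta_2}{2(1-\epsilon)},\qquad|C_j\bullet X|\le4L\Delta_1\quad\forall j.\tag{7}
$$
3) If (5) is infeasible for a given $\nu$, then (3) is infeasible for all sufficiently small $\kappa$.

*Proof:* Put $\sigma=2(1+\epsilon)\Delta_1-\kappa\Delta_2$ and $\sigma'=\kappa\Delta_2-2(1-\epsilon)\Delta_1$. The inequalities in (3) are exactly $E_m\bullet X\ge-\sigma$ and $E_k'\bullet X\le\sigma'$. This proves 1).

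The $E_m$ sum to zero, and so do the $E_k'$. Thus (3) implies $\sigma,\sigma'\ge0$, $|E_m\bullet X|\le M\sigma$ and $|E_k'\bullet X|\le K\sigma'$. Since $\sigma+\sigma'=4\epsilon\Delta_1$, part 2) follows.

For fixed $\nu$, $\Delta_2$ is bounded on the compact set $\mathcal D$. By (7), any limit point of solutions of (3) as $\kappa\to0$ solves (5). This proves 3). ■

### C. A matching lower bound by polynomial composition

We now build a system (5) whose feasibility alternates many times as $\nu$ varies. The idea is to hide a composition of $L-1$ polynomials in the partial minimum of a convex function, using one variable per polynomial.

For $\rho>0$ and $4\rho|x|<1$, define

$$
\omega_\rho(x)=\frac{2x}{1+\sqrt{1+4\rho x}},\qquad \psi_\rho=\omega_\rho^2,\qquad \varphi_\rho=\omega_\rho^2+\tfrac43\rho\,\omega_\rho^3.\tag{8}
$$

Here $\omega_\rho(x)$ is the solution of $\omega+\rho\omega^2=x$ with $1+2\rho\omega>0$. A *box* is a product of intervals $[-U_i,U_i]$ with $U_i>0$. An *$r$-term function* on a box is a function $\ell_0+\sum_{j=1}^r\ell_j^2/m_j$, where the $\ell_j$ and $m_j$ are real affine functions and $m_j>0$ on the box.

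**Lemma 3.4:** Let $P=P_d\circ\dots\circ P_1$, where each $P_i$ is a real polynomial of degree at most $n$, $n\ge1$. Let $\chi\in\{\psi,\varphi\}$ and $U,\gamma>0$. There exist $\rho,\delta\in(0,\gamma)$ with $4\rho U<1$, a box $\mathcal B\subset\mathbb R^{d-1}$, and a $3nd$-term function $F$ on $[-U,U]\times\mathcal B$ such that

$$
\Big|\min_{y\in\mathcal B}F(x,y)-\chi_\rho(x)-\delta P(x)\Big|\le\gamma\delta\qquad\text{for }|x|\le U.\tag{9}
$$

*Proof:* See Appendix B. ■

*Proof of Theorem 3.1, part 2):* Put $d=L-1$ and $D=n^d$. Let $P$ be the negative of the Chebyshev polynomial of degree $D$. It is a composition of $d$ polynomials of degree $n$. At the points $u_i=\cos(i\pi/D)$, $0\le i\le D$, we have $P(u_i)=(-1)^{i+1}$.

Let $\Lambda\ge1$ be a Lipschitz constant of $P$ on $[-2,2]$. Apply Lemma 3.4 with $\chi=\psi$, $U=2$ and $\gamma=1/(40\Lambda^2)$. Write the result as $F=\ell_0+\sum_j\ell_j^2/m_j$.

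*Step 1: A matrix pencil.* Let $z=(z_0,s,x,y)\in\mathbb R^{d+2}$, and homogenize the $\ell_j$ and $m_j$ using $z_0$. Let $\zeta_1,\dots,\zeta_d$ be the coordinates of $(x,y)$, with box radii $U_1,\dots,U_d$. With $\ell=(\ell_1,\dots,\ell_{3nd})^T$, set

$$
A(z)=\begin{bmatrix}s-\ell_0&\ell^T\\ \ell&\operatorname{diag}(m_j)\end{bmatrix}\oplus\operatorname{diag}(U_iz_0\pm\zeta_i).\tag{10}
$$

This matrix is linear in $z$ and has order $(3n+2)d+1$. Append diagonal entries $z_0$ to reach order $N$.

For $z_0=1$, the Schur complement shows that $A(z)\succeq0$ if and only if $(x,y)$ lies in the box and $s\ge F(x,y)$. Moreover, $A(z)\succ0$ if $(x,y)$ is interior and $s>F(x,y)$. In general, $A(z)\succeq0$ forces $z_0\ge0$. If $z_0=0$, it forces $(x,y)=0$ and $s\ge0$.

Define $c_u(z)=u^2z_0-2ux+(1+2\rho u)s$. By (8),

$$
c_u(1,s,x,y)=(u-\omega_\rho(x))^2+(1+2\rho u)(s-\psi_\rho(x)).\tag{11}
$$

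*Step 2: Odd indices.* Let $u=u_i$ with $i$ odd. We claim that $A(z)\succeq0$ implies $c_u(z)\ge0$. This is clear when $z_0=0$, so let $z_0=1$ and $e=|u-\omega_\rho(x)|$. Since $|\omega_\rho(x)|\le4$, we have $|x-u|\le e+16\gamma$. By (9),

$$
s-\psi_\rho(x)\ge\delta(P(x)-\gamma)\ge\delta(\tfrac12-\Lambda e).
$$

With $\tilde\delta=(1+2\rho u)\delta\in(0,2\gamma)$, (11) gives

$$
c_u(z)\ge e^2+\tilde\delta(\tfrac12-\Lambda e)\ge\tilde\delta/2-\tilde\delta^2\Lambda^2/4>0.
$$

*Step 3: Even indices.* Let $i$ be even and $x_i=u_i+\rho u_i^2$. Then $\omega_\rho(x_i)=u_i$, and

$$
\min_yF(x_i,y)-u_i^2\le\delta(-1+\Lambda\gamma+\gamma)<0.
$$

Hence, for some interior $y^{(i)}$ and all small $\eta\ge0$, the point $z^{(i)}=(1,u_i^2-\eta,x_i,y^{(i)})$ satisfies

$$
A(z^{(i)})\succ0,\qquad c_u(z^{(i)})=(u-u_i)^2-(1+2\rho u)\eta.
$$

For $i=0$, take $\eta=0$, so that $c_u(z^{(0)})=(1-u)^2$. For $i>0$, take $\eta>0$ so small that $c_{u_i}(z^{(i)})<0<c_1(z^{(i)})$.

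*Step 4: Passage to (5).* The map $z\mapsto c_u(z)$ is onto the polynomials in $u$ of degree at most two. Its kernel is spanned by the coordinate vectors $e_1,\dots,e_{d-1}$ of $y$. Choose $z',z''$ with $c_u(z')=1-u$ and $c_u(z'')=1$. With $J=A(z^{(0)})^{-1/2}$, set

$$
B=JA(z')J,\qquad Q=JA(z'')J,\qquad C_j=JA(e_j)J.
$$

Every $z$ is uniquely of the form $\lambda_0z^{(0)}+\lambda_1z'+\lambda_2z''+\sum_j\lambda_j'e_j$. For $\nu=1/(1-u)$,

$$
JA(z)J=\lambda_0I+\lambda_1B+\lambda_2Q+\sum_j\lambda_j'C_j,\qquad \nu^2c_u(z)=\lambda_0+\lambda_1\nu+\lambda_2\nu^2.
$$

The numbers $\nu_i=1/(1-u_i)$, $1\le i\le D$, are positive and strictly decreasing.

For odd $i$, consider the compact convex set $\{(B\bullet X,Q\bullet X,(C_j\bullet X)_j):X\in\mathcal D\}$. By Step 2, every affine function that is nonnegative on this set is nonnegative at $(\nu_i,\nu_i^2,0)$. By separation, that point belongs to the set. So (5) has a solution at $\nu_i$ with $\Delta_2=0$.

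For even $i>0$, take $z=z^{(i)}$, for which $\lambda_2=c_1(z)>0$. A solution of (5) at $\nu_i$ would give $0\le JA(z)J\bullet X\le\nu_i^2c_{u_i}(z)<0$. So there is none.

By Lemma 3.3, for small $\kappa$ the number $1/(1+\kappa\nu_i)$ lies in $\mathcal T$ exactly when $i$ is odd. This gives at least $D/2$ windows.

*Step 5: The instance is gapless.* We use the familiar exactness of relaxations with acyclic sparsity (cf. [12]). The matrices $I,R_m,S_k$ all have the form $JA(z)J$. Each $A(z)$ is real and is supported on the diagonal, the first row and the first column. Given $W\succeq0$, put $Y=JWJ$. Since $|Y_{1j}|^2\le Y_{11}Y_{jj}$, there is $\hat w\in\mathbb C^N$ with

$$
|\hat w_j|^2=Y_{jj},\qquad\operatorname{Re}(\hat w_1\overline{\hat w_j})=\operatorname{Re}Y_{1j}\quad\forall j.
$$

Then $w=J^{-1}\hat w$ satisfies $w^HJA(z)Jw=JA(z)J\bullet W$ for every $z$. Thus $ww^H$ can replace $W$ in (2). ■

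### D. Commuting channels and computational complexity

For $L\ge3$, the exponent in Theorem 3.1 requires Gram matrices that do not commute.

**Proposition 3.5:** Fix $M,K\ge1$ and let $h=\lfloor L/2\rfloor$. Instances with commuting Gram matrices have $O(N^h)$ windows. For every $\epsilon\in(0,1)$, $n\ge2$ and $N\ge(2h-1)n$, some diagonal $\epsilon$-uniform instance has $|\mathcal T|=n^h$.

*Proof:* See Appendices A and C. ■

In the next result, the matrices and polynomial coefficients in (2) are rational, and $\mathsf s$ is their total bit length. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $p$ variables has no $O(2^{cp})$ algorithm.

**Theorem 3.6:**

1) Deciding whether $\mathcal T\ne\emptyset$ is NP-hard. This holds for diagonal, hence gapless, $\epsilon$-uniform instances with $K=1$ and any fixed rational $\epsilon\in(0,1)$.
2) It is also NP-hard when every receiver has one antenna and only one error radius is nonzero, with $M$ and $K$ part of the input.
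3) For fixed $L$, one can decide whether $\mathcal T\ne\emptyset$, and if so compute the algebraic number $\min\mathcal T$, in time $\mathsf s^{O(L)}$. Under ETH there is $c>0$ such that, for every sufficiently large fixed $L$, the decision problem has no $O(\mathsf s^{cL})$ algorithm.

*Proof:* See Appendix D. ■

The tightness argument of [1, Sec. III-D] starts from a minimizer of the search and is unaffected by our examples. Part 3) shows that the optimal $t$ can indeed be found in polynomial time in that setting, by an algebraic method.

## IV. Examples and Discussion

Consider the $0.1$-uniform instance with $M=K=1$ and

$$
H_1=\operatorname{diag}(2.1,\,1.1,\,0.6,\,0.3),\qquad G_1=\operatorname{diag}(2,\,0.9,\,0.4,\,0.15).
$$

This is (4) for $(v_i)=(2,1,\frac12,\frac14)$, with the first and last antennas made strictly worse. Hence $\mathcal T=\{1,2\}$, while the bounds [1, (6)–(7)] give the search interval $[\frac12,4]$. Changing $v_2,v_3$ moves the feasible points anywhere inside this interval without changing the interval. A deterministic search that sees only the interval and the outcomes of finitely many feasibility tests therefore misses them on some instance. For a larger example, Proposition 3.5 gives exactly 1024 feasible powers with 38 transmit antennas and 20 receivers.

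The lower bound of Theorem 3.1 survives perturbation. Decrease the $a_m$ and increase the $b_k$ slightly. The feasible test values of Step 4 become strictly feasible, and the infeasible ones remain infeasible by compactness. Both properties then persist on an open set of channels.

These are worst-case results about exact feasibility, and the windows can be very narrow. A search does succeed if a loss in service quality is allowed. If $(W,t)$ is feasible and $\lambda\in[1-\delta,1]$, then $(\lambda^2W,\lambda t)$ is feasible once each $a_m$ is replaced by $(1-\delta)a_m$. So if $\emptyset\ne\mathcal T\subset[t_0,t_1]$, a geometric grid of $O(1+\delta^{-1}\log(t_1/t_0))$ points finds some $t\le\min\mathcal T$ that is feasible for the weakened relaxation.

## V. Conclusion

For fixed $M,K\ge1$, the parameterized relaxation of [1] has $\Theta(N^{M+K-1})$ feasible power intervals in the worst case, even among instances where dropping the rank constraint loses nothing. Exact polynomial-time solvability of the relaxation extends to every fixed number of receivers, but not to an unrestricted number unless P = NP. The sharp window count when the number of receivers grows with $N$ remains open.

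## Appendix

### A. Proofs of the upper bounds

Write the inequalities in (3) as $A_i\bullet X\ge q_i(v)$, $1\le i\le L$, negating those of the primary users. Let $\mathcal V$ be the closed set of all real $v$ for which (3) is feasible. The image of $\mathcal T$ under $t\mapsto1/t$ is the intersection of $\mathcal V$ with a half-line. Call a bounded component of $\mathbb R\setminus\mathcal V$ a *hole*. The number of windows is at most one plus the number of holes.

For $y$ in the standard simplex $\Sigma\subset\mathbb R^L$, put

$$
A_y=\sum_iy_iA_i,\qquad q_y(v)=\sum_iy_iq_i(v)=-\alpha(y)v^2+2\beta(y)v+\gamma(y).
$$

The functions $\alpha,\beta,\gamma$ are linear. By the minimax theorem,

$$
v\notin\mathcal V\iff q_y(v)I-A_y\succ0\ \text{ for some }y\in\Sigma.\tag{12}
$$

Suppose $y$ certifies a point of a hole in this sense. The quadratic $q_y-\lambda_{\max}(A_y)$ is positive at that point and nonpositive at both ends of the hole. Therefore $\alpha(y)>0$, and the maximizer $\beta(y)/\alpha(y)$ lies in the same hole and is also certified by $y$.

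*Theorem 3.1, part 1):* Let $\Omega$ be the set of $y$ in the relative interior of $\Sigma$ with

$$
\alpha>0,\qquad(\alpha\gamma+\beta^2)I-\alpha A_y\succ0.
$$

The continuous function $\beta/\alpha$ maps $\Omega$ into $\mathbb R\setminus\mathcal V$. Its image meets every hole, since a certificate can be perturbed to have positive entries. So $\Omega$ has at least as many components as there are holes.

We bound these components by the standard critical point argument. In $L-1$ affine coordinates on $\Sigma$, the polynomial

$$
p(y)=\alpha\,y_1\cdots y_L\det\big((\alpha\gamma+\beta^2)I-\alpha A_y\big)
$$

has degree at most $2N+L+1$. It is positive on the bounded open set $\Omega$ and vanishes on its boundary. Take finitely many components of $\Omega$ and, by Sard's theorem, a sufficiently small regular value $g$ of $\nabla p$. The function $p(y)-g^Ty$ has an interior maximum in each chosen component. Each maximum is a nonsingular solution of $\nabla p=g$. By Bézout's theorem there are at most $(2N+L)^{L-1}$ such solutions. ■

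*Proposition 3.2:* Drop the indices and put $c=a\epsilon'+b\epsilon$. If $c=0$, both radii vanish and there is at most one window. Otherwise let

$$
\begin{aligned}
Z(v)&=b(bv-\epsilon')\big[(av+\epsilon)^2I-R\big]-a(av+\epsilon)\big[(bv-\epsilon')^2I-S\big]\\
&=c(av+\epsilon)(bv-\epsilon')I-b(bv-\epsilon')R+a(av+\epsilon)S.
\end{aligned}
$$

Then $\det Z$ has degree $2N$, and $Z(v)\succ0$ for large $v$. If $1/v\in\mathcal T$, a solution of (3) has $Z(v)\bullet X\le0$, so $Z(v)\not\succ0$.

Between two windows there is a point $v=\beta(y)/\alpha(y)>\epsilon'/b$ certified by $y$. The equation $q_y'(v)=0$ makes $y$ a positive multiple of $(b(bv-\epsilon'),\,a(av+\epsilon))$. Hence $Z(v)\succ0$ there.

Thus $r$ windows give points $v_1<v_1'<\dots<v_r<v_r'$ with $Z(v_i)\not\succ0$ and $Z(v_i')\succ0$. The determinant has a zero in $[v_1,v_1')$. It also vanishes in each $(v_{i-1}',v_i')$ and is positive at both ends, so it has at least two zeros there, counted with multiplicity. Hence $2r-1\le2N$, that is, $r\le N$. ■

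*Proposition 3.5:* After simultaneous diagonalization, $\{(y,\lambda):y\in\Sigma,\ \lambda I\succeq A_y\}$ is a pointed $L$-dimensional polyhedron with at most $N+L$ facets. The linear function $q_y(v)-\lambda$ attains its maximum at a vertex. So each hole contains a point certified by a vertex, and the value $\beta/\alpha$ at that vertex identifies the hole. By the upper bound theorem [13], there are $O(N^{\lfloor L/2\rfloor})$ vertices. ■

### B. Proof of Lemma 3.4

We start from Gaussian quadrature, which was used for semidefinite approximation in [11], and perturb the numerators of the resulting rational function.

*One level.* Let $p,q$ be real polynomials of degree at most $r$, let $U,U'>0$, and put $\delta_0=\rho^{2r-1}$. We claim that there are $r$-term functions $F_\rho$ such that, uniformly on $[-U,U]\times[-U',U']$ as $\rho\to0$,

$$
F_\rho(x,y)=\chi_\rho(x)+\delta_0\big(p(x)+yq(x)\big)+O(\rho\delta_0).\tag{13}
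$$

The Catalan numbers $\mathrm{Cat}_i$ give the expansion $\omega_\rho(x)=\sum_{i\ge0}\mathrm{Cat}_i(-\rho)^ix^{i+1}$. Since $\psi_\rho=(x-\omega_\rho)/\rho$ and $\varphi_\rho'=2\omega_\rho$,

$$
\psi_\rho(x)=x^2\sum_{i\ge0}\mathrm{Cat}_{i+1}(-\rho x)^i,\qquad\varphi_\rho(x)=x^2\sum_{i\ge0}\frac{2\,\mathrm{Cat}_i}{i+2}(-\rho x)^i.
$$

The $\mathrm{Cat}_i$ are the moments of the density $(2\pi)^{-1}\sqrt{(4-\xi)/\xi}$ on $[0,4]$. Multiplying this density by $\xi$ gives the moments $\mathrm{Cat}_{i+1}$. Multiplying the random variable by an independent one with density $2\xi$ on $[0,1]$ gives the moments $2\,\mathrm{Cat}_i/(i+2)$. In both cases,

$$
\chi_\rho(x)=\int\frac{x^2}{1+\xi\rho x}\,d\mu(\xi)
$$

for a positive measure $\mu$ on $[0,4]$ with infinite support, independent of $\rho$.

The $r$-point Gaussian rule for $\mu$ has distinct nodes $\xi_j\in(0,4)$ and weights $\mu_j>0$, and it is exact up to degree $2r-1$. Therefore

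$$
\sum_j\frac{\mu_jx^2}{1+\xi_j\rho x}=\chi_\rho(x)+O(\rho^{2r}).
$$

Write $p=\sum_ip_ix^i$ and solve the Vandermonde system

$$
2\sum_j\mu_j\alpha_j(-\xi_j\rho)^i=p_{i+1},\qquad0\le i<r.
$$

Then $\alpha_j=O(\rho^{1-r})$, and $2x\sum_j\mu_j\alpha_j/(1+\xi_j\rho x)=p(x)-p(0)+O(\rho)$. Define $\beta_j$ from $q$ in the same way, and set

$$
F_\rho(x,y)=\delta_0\big(p(0)+yq(0)\big)+\sum_{j=1}^r\frac{\mu_j(x+\delta_0\alpha_j+\delta_0\beta_jy)^2}{1+\xi_j\rho x}.
$$

Expanding the squares gives the main terms of (13), with errors $O(\rho^{2r})$, $O(\rho\delta_0)$ and $O(\delta_0^2\rho^{2-2r})$. Each is $O(\rho\delta_0)$, which proves the claim.

*Induction on $d$.* Take $r=3n$. For $d=1$, use (13) with $p=P_1$, $q=0$ and small $\rho$.

For $d>1$, let $\tilde P=P_d\circ\dots\circ P_2$ and $U'=1+\max_{|x|\le U}|P_1(x)|$. Let $\Lambda\ge1$ be a Lipschitz constant of $\tilde P$ on $[-U',U']$. Choose $\gamma'>0$ with

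$$
\gamma'(1+\Lambda^2+\Lambda U'^2)\le\min\{1,\gamma/2\}.
$$

Apply the induction hypothesis to $\tilde P$, $\varphi$, $U'$ and $\gamma'$. It gives $\rho',\delta'$, a box $\tilde{\mathcal B}$ and a function $\tilde F(y,\tilde y)$, where $y$ is now a scalar. Put

$$
p=P_1^2+\tfrac23\rho'P_1^3,\qquad q=-2P_1.
$$

Both have degree at most $r$.

Fix $|x|\le U$ and let $\bar y=P_1(x)+\rho'P_1(x)^2$. Then $|\bar y|\le U'$ and $\omega_{\rho'}(\bar y)=P_1(x)$. Since $\varphi_{\rho'}'=2\omega_{\rho'}$, the tangent to $\varphi_{\rho'}$ at $\bar y$ is the line $y\mapsto-p(x)-yq(x)$. Also $\varphi_{\rho'}''(y)=2/\sqrt{1+4\rho'y}\ge1$. Thus

$$
\varphi_{\rho'}(y)+p(x)+yq(x)\ge\tfrac12(y-\bar y)^2\qquad(|y|\le U'),
$$

with equality at $y=\bar y$. Define

$$
f(x)=\min_{|y|\le U',\ \tilde y\in\tilde{\mathcal B}}\big[\tilde F(y,\tilde y)+p(x)+yq(x)\big].
$$

Choosing $y=\bar y$ gives $f(x)\le\delta'\tilde P(\bar y)+\gamma'\delta'$. In the other direction,

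$$
f(x)\ge\delta'\tilde P(\bar y)-\gamma'\delta'+\min_{e\ge0}\big(\tfrac12e^2-\delta'\Lambda e\big)=\delta'\tilde P(\bar y)-\gamma'\delta'-\tfrac12\delta'^2\Lambda^2.
$$

Since $|\tilde P(\bar y)-P(x)|\le\Lambda\rho'U'^2$ and $\rho',\delta'<\gamma'$, we obtain $|f(x)-\delta'P(x)|\le\gamma\delta'/2$.

With all these choices fixed, take $F_\rho$ from (13) and let

$$
F(x,y,\tilde y)=F_\rho(x,y)+\delta_0\tilde F(y,\tilde y).
$$

This is a $3nd$-term function. Its minimum over $(y,\tilde y)$ is $\chi_\rho(x)+\delta_0f(x)+O(\rho\delta_0)$, uniformly in $x$. For sufficiently small $\rho$, (9) holds with $\delta=\delta_0\delta'$. ■

### C. Proof of the lower bound in Proposition 3.5

The construction is a digit expansion, in the spirit of [6], [7], [9]. Let $\theta=1/(4n)$. Index the antennas by $(l,i,z)$, where $1\le l\le h$, $0\le i<n$ and $z\in\{0,1\}$, allowing only $z=0$ when $l=h$. There are $(2h-1)n$ indices. Larger $N$ is reached by repeating one of them.

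Put $V=i/n+\theta z\in[0,1]$. For $X\in\mathcal D$ with diagonal entries $x_{l,i,z}$, write

$$
\langle f\rangle_l=h\sum_{i,z}f(i,z)x_{l,i,z},\qquad\pi_l=\langle1\rangle_l,\qquad\tau_l=\langle V^2-\theta^2z^2\rangle_l.
$$

Then $\sum_l\pi_l=h$ and $0\le\tau_l\le\pi_l$. Define diagonal matrices $B,Q\succeq0$ by

$$
B\bullet X=\langle V\rangle_1,\qquad Q\bullet X=\sum_l\theta^{2l-2}\tau_l.
$$

Let $C_1,\dots,C_{2h-2}$ be the diagonal matrices representing $\pi_l-\operatorname{tr}X$ and $\langle z\rangle_l-\langle V\rangle_{l+1}$ for $l<h$. Their spectral norms are at most $h$. For use in Appendix D, allow any further $C_j$ to be an arbitrary diagonal matrix of norm at most $h$. Take $\kappa=(1-\epsilon)^2/(8h^2L)$. Then $\kappa Lh<(1-\epsilon)^2$, so the matrices (6) are positive definite.

Set $\Phi_l=\pi_l\tau_l-\langle V\rangle_l^2+\theta^2\langle z\rangle_l^2$. With $V'=i'/n+\theta z'$,

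$$
\Phi_l=\frac{h^2}2\sum_{i,z,i',z'}x_{l,i,z}\,x_{l,i',z'}\big[(V-V')^2-\theta^2(z-z')^2\big].
$$

The bracket is zero if $i=i'$ and at least $8\theta^2$ otherwise. Thus $\Phi_l\ge0$, with equality only if level $l$ is supported on a single digit $i$. With $\Phi=\sum_l\theta^{2l-2}\Phi_l$, telescoping gives

$$
Q\bullet X-(B\bullet X)^2=\Phi+\sum_l\theta^{2l-2}(1-\pi_l)\tau_l+\sum_{l<h}\theta^{2l}\big(\langle V\rangle_{l+1}^2-\langle z\rangle_l^2\big).
$$

Let $c=\max_j|C_j\bullet X|$, with $c=0$ if $L=2$. We have $|1-\pi_l|\le hc$ for all $l$, and each of the last two sums has modulus at most $h^2c$. Hence

$$
Q\bullet X-(B\bullet X)^2\ge\Phi-2h^2c.\tag{14}
$$

Now suppose (3) holds at $v=1+\kappa\nu\ge\epsilon$. Averaging the primary constraints and using $B,Q\succeq0$ gives $(1-\epsilon)^2\le(v-\epsilon)^2$, so $\nu\ge0$. By (7), $\nu\le B\bullet X$ and $\Delta_2\ge0$. Combining (7) and (14),

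$$
-\Delta_2\ge\Phi-8h^2L\Delta_1\ge\Phi-\Delta_2/2.
$$

Therefore $\Delta_2=\Phi=0$, and then $\Delta_1=c=0$. Each level has $\pi_l=1$ and a single digit $i_l$, and

$$
\nu=\sum_l\theta^{l-1}i_l/n.
$$

Conversely, given any digits $i_1,\dots,i_h$, put $\nu_{h+1}=0$ and $\nu_l=i_l/n+\theta\nu_{l+1}\in[0,1]$. Place mass $(1-\nu_{l+1})/h$ on $(l,i_l,0)$ and, for $l<h$, mass $\nu_{l+1}/h$ on $(l,i_l,1)$. This diagonal $X$ has $B\bullet X=\nu_1$, $Q\bullet X=\nu_1^2$, and $C_j\bullet X=0$ for $j\le2h-2$.

Take any further $C_j$ to be zero. By Lemma 3.3, every digit string is then feasible. Distinct strings give distinct $\nu$, so $|\mathcal T|=n^h$. ■

### D. Proof of Theorem 3.6

*Part 1).* Take a Subset Sum instance with nonnegative integers $s_1,\dots,s_p$ and target $s_0>0$. Pad it with zeros so that $h$ divides $p$, and split the integers into $h$ equal groups. Each group has $n=2^{p/h}$ subsets. Let

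$$
g_l(i)=\frac{(\text{sum of the $i$th subset of group }l)-s_0/h}{s_0+s_1+\dots+s_p}\in[-1,1].
$$

In Appendix C, take $L=2h+1$ and define the last matrix by $C_{2h-1}\bullet X=\sum_l\langle g_l\rangle_l$. The analysis there shows that $\mathcal T\ne\emptyset$ if and only if some digits satisfy $\sum_lg_l(i_l)=0$. This holds exactly when the Subset Sum instance is solvable. With $h=p$, $M=2p$ and $K=1$, the reduction takes polynomial time.

*Part 2).* Let $\bar B,\bar Q,\bar C_j\in\mathbb Q^N$ be the diagonals of the matrices from part 1), and let

$$
\mathcal P=\{x\ge0:\ \mathbf 1^Tx=1,\ \bar C_j^Tx=0\ \forall j\}.
$$

By (14) and the construction following it, the Subset Sum instance is solvable if and only if some $x\in\mathcal P$ has $\bar Q^Tx\le(\bar B^Tx)^2$. Equality holds for any such $x$.

Let $Y\succeq0$ have indices $0,\dots,N+2$, and identify $\mathbb R^N$ with coordinates $1,\dots,N$. Prescribe the diagonal of $Y$ to be $(1,\dots,1,p_1,p_2)$, with $p_1,p_2>0$ chosen below. Require $\operatorname{Re}Y_{ij}=0$ for all $i<j$, except for the entries $x_j=\operatorname{Re}Y_{0j}$, $1\le j\le N$. Every $x$ with $\|x\|\le1$ arises in this way.

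These conditions prescribe positive values of $g^TYg$ for $g=e_i$ and $g=e_i+e_j$. For $c\in\mathbb R^N$ they imply

$$
(e_0+c)^TY(e_0+c)=1+\|c\|^2+2c^Tx.
$$

So $x\in\mathcal P$ is also expressed by positive lower and upper bounds on rank-one forms. Each bound is a single-antenna receiver with zero error radius.

Let $\Lambda$ be a large integer, $\Lambda_1=\Lambda$ and $\Lambda_2=\Lambda+1$. For $i=1,2$, put

$$
f_i=\tfrac\Lambda2e_0+\tfrac1\Lambda(2\Lambda_i\bar B+\bar Q)+e_{N+i}.
$$

Let $T$ be the invertible matrix with rows $f_1^T,e_1^T/\Lambda,\dots,e_{N+2}^T/\Lambda$. The change of variable $W=TYT^T$ preserves rank-one forms. For $\Lambda$ of sufficiently large polynomial size, we can solve first for a rational $p_2>0$ and then for a rational $p_1>0$ so that

$$
f_2^TYf_2=\Lambda_2^2+2\Lambda_2\bar B^Tx+\bar Q^Tx,\qquad \operatorname{tr}W=\Lambda^2+2\Lambda\bar B^Tx+\bar Q^Tx.
$$

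Add one secondary receiver with channel $T^{-T}f_2$ and $a=\epsilon=1$. Given $\operatorname{tr}W=t^2$, its constraint $f_2^TYf_2\ge(1+t)^2$ is equivalent to $t\le\Lambda+\bar B^Tx$. This in turn is equivalent to $\bar Q^Tx\le(\bar B^Tx)^2$. Hence $\mathcal T\ne\emptyset$ exactly when the Subset Sum instance is solvable.

*Part 3).* By (12), $v\notin\mathcal V$ if and only if some $y\in\Sigma$ makes all leading principal minors of $q_y(v)I-A_y$ positive. These are $N$ polynomials of degree at most $3N$ in $L+1$ variables. They can be computed by interpolation in time $\mathsf s^{O(L)}$. Eliminating one block of $L$ quantified variables from such a formula with one free variable takes time $\mathsf s^{O(L)}$ [14, Ch. 14]. Univariate root isolation then gives $\mathcal V$, and hence $\mathcal T$.

For the lower bound we use the standard grouping argument (cf. [16]). Under ETH, the sparsification lemma [15] and the textbook reduction from 3-SAT give $c_0>0$ such that Subset Sum on $p$ integers of $O(p)$ bits has no $O(2^{c_0p})$ algorithm. Fix $L$ and use the reduction of part 1) with $h=\lfloor(L-1)/2\rfloor$, adding a zero matrix $C_j$ if $L$ is even. Its running time and output length are $2^{O(p/L)}p^{O(1)}$, with an absolute constant in the first exponent. An $O(\mathsf s^{cL})$ algorithm would therefore solve Subset Sum in time $2^{O(cp+p/L)}\operatorname{poly}(p)$. For small $c$ and large $L$, this contradicts the choice of $c_0$. ■
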